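# An Exponential Barrier to Improving on Pseudolikelihood: Monotone Transfer Functions and Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized estimator of Marlin and de Freitas avoids the partition function by passing local probability ratios through transfer functions. We ask how much efficiency can be gained by designing its transfer functions and neighborhoods freely. For binary Markov random fields with $D$ variables and interaction strength $\beta$, we prove that every choice with nondecreasing transfer functions and unbiased estimating equations faces a barrier. Either it evaluates $e^{\Omega(D)}$ energies per data case, or its worst-case relative excess variance over maximum likelihood is $\Omega(\beta^6)$, and exponential in $\beta$ for large $\beta$. At high temperature, pseudolikelihood attains this bound with $D+1$ evaluations, while ratio matching has excess of order $\beta^4$. Monotonicity is essential. At sufficiently high temperature, a composite likelihood with some negative weights reaches excess $\varepsilon$ with $D^{O(\log(1/\varepsilon))}$ evaluations, and this exponent has the optimal order among such composite likelihoods.

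## 1 Introduction

Binary Markov random fields (MRFs), also called Ising models or fully visible Boltzmann machines, are among the simplest discrete energy-based models. Maximum likelihood gives the smallest asymptotic covariance for their parameters, but it requires a partition function with exponentially many terms.

Several estimators instead compare each data case with a few other configurations. They include pseudolikelihood [Besag, 1975], composite likelihood [Lindsay, 1988], ratio matching [Hyvärinen, 2007] and generalized score matching [Lyu, 2009]. Marlin and de Freitas [2011] placed them in one family, specified by a number of components, their neighborhoods and their transfer functions. They asked for general results relating efficiency to these choices, and whether the transfer functions can be designed to maximize efficiency.

Existing results concern particular estimators or subfamilies. Liang and Jordan [2008] and Dillon and Lebanon [2010] compare composite likelihoods, and Li et al. [2024] show that using larger blocks improves efficiency. Koehler et al. [2023] give guarantees for pseudolikelihood and ratio matching under functional inequalities, and lower bounds for score matching from sparse cuts. Dawid et al. [2012] characterize proper local scoring rules. We know of no lower bound that holds over all neighborhoods and all nondecreasing transfer functions.

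Our main theorem gives such a bound. It applies even when the dependence is arbitrarily weak, so that there are no sparse cuts. We then show that pseudolikelihood matches it at high temperature: reducing the worst-case excess variance of pseudolikelihood by more than a constant factor takes exponential work. Finally, we pass the barrier at polynomial cost by allowing decreasing transfer functions.

The last construction combines existing ideas. Negative weights appear in the Hoeffding scores of Lindsay et al. [2011], and Cocco and Monasson [2012] apply inclusion–exclusion over clusters to the inverse Ising problem. What we add is a covariance bound that is uniform in $D$, together with a lower bound on the cost.

## 2 Binary Markov Random Fields

Let $G$ be a graph on $D$ sites and let $\mathcal X=\{-1,1\}^D$. The binary MRF on $G$ is

$$P_\theta(x)\propto Q_\theta(x)=\exp\left(h^Tx+\tfrac12x^TWx\right),\qquad\theta=(h,W).\tag{2.1}$$

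Here $W$ is symmetric, has zero diagonal and vanishes off the edges of $G$. All fields and edge couplings are unknown. The complete graph gives the binary MRF of Marlin and de Freitas in $\pm1$ coding. We measure interaction strength through the sets

$$\Theta_\beta=\Big\{\theta:\ |h_i|+\sum_j|W_{ij}|\le\beta\text{ for all }i\Big\}.$$

We call $G$ an *$\alpha$-expander* if $D\ge1/\alpha$, $G$ is regular of degree $\Delta\ge1$, and its second largest adjacency eigenvalue is at most $\alpha\Delta$. Large complete graphs qualify, as do large Ramanujan graphs of any fixed degree at least $4/\alpha^2$. Let $d_S(v)$ count the neighbors of $v$ in $S$. Applying the adjacency form to the indicator of $S$ gives

$$\sum_{v\in S}d_S(v)\le(\alpha+|S|/D)\,\Delta|S|.\tag{2.2}$$

Taking $S$ to be an edge shows that $\Delta\ge1/(3\alpha)$.

Expectations, standard deviations $\operatorname{sd}$ and norms $\|\cdot\|_p$ refer to $P_\theta$, with $\|\cdot\|=\|\cdot\|_2$. We write $\mathcal F$ for the span of $1$, the $x_i$ and the products $x_ix_j$ over edges, and $\Pi$ for the orthogonal projection onto $\mathcal F$. For a set of sites $T$, we put $\mathbb E_Tf=\mathbb E[f\mid x_{-T}]$.

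## 3 The Generalized Estimator

In this section, we recall the estimator, define its cost and excess variance, and determine the structure of its monotone members.

### 3.1 Definition of the Estimator

For a positive function $Q$ on $\mathcal X$, write $Q(A)=\sum_{y\in A}Q(y)$. The generalized estimator maximizes the sample average of $m_{Q_\theta}$, where

$$m_Q(x)=\frac1C\sum_{c=1}^Cg_c\left(\frac{Q(x)}{Q(\mathcal N_c(x))}\right).\tag{3.3}$$

The neighborhoods $\mathcal N_c(x)$ are arbitrary nonempty subsets of $\mathcal X$. We assume that each transfer function $g_c$ is infinitely differentiable on the open interval over which its argument varies. Both may be tailored to $G$ and $\beta$, but they do not depend on $\theta$ or on the other data cases. The estimator is *monotone* if every $g_c$ is nondecreasing.

Put $\mathcal N(x)=\bigcup_c\mathcal N_c(x)$. The *cost* is the average number of configurations consulted,

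$$M=2^{-D}\sum_x|\mathcal N(x)|.$$

We place no limit on $C$.

### 3.2 Consistency

For $f:\mathcal X\to\mathbb R$, define

$$\psi_f(x)=\frac{d}{ds}\,m_{Qe^{sf}}(x)\Big|_{s=0}.$$

We call the estimator *unbiased* if $\sum_xQ(x)\psi_f(x)=0$ for all positive $Q$ and all $f$. This is the first-order condition for the true distribution to maximize the expected criterion. It holds for any member of the family that recovers the truth in every well-specified identifiable model.

### 3.3 Asymptotic Covariance

The asymptotic covariance is $\Sigma=H^{-1}JH^{-1}$, where $H=\mathbb E\nabla_\theta^2m$ and $J=\mathbb E[\nabla_\theta m\nabla_\theta m^T]$. For maximum likelihood it is the inverse Fisher information $\mathcal I^{-1}$. The *excess variance* $\varepsilon(\theta)$ is the smallest $\varepsilon$ with

$$\Sigma\preccurlyeq(1+\varepsilon)\,\mathcal I^{-1}.$$

We set $\varepsilon(\theta)=\infty$ if $H$ is singular, and write $\varepsilon_\beta=\sup_{\theta\in\Theta_\beta}\varepsilon(\theta)$.

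For an unbiased estimator, differentiating $\mathbb E_\theta\nabla_\theta m=0$ shows that $-H$ is the covariance between $\nabla_\theta m$ and the sufficient statistics. If $f\in\mathcal F$ has coefficient vector $a$, then $\|\psi_f\|^2=a^TJa$ and $\|\Pi\psi_f\|^2=a^TH\mathcal I^{-1}Ha$. So $H$ is singular exactly when $\Pi\psi_f=0$ for some nonconstant $f\in\mathcal F$, and otherwise

$$\varepsilon(\theta)=\max_{f\in\mathcal F\text{ nonconstant}}\frac{\|\psi_f-\Pi\psi_f\|^2}{\|\Pi\psi_f\|^2}.\tag{3.4}$$

We will twice use a consequence of Parseval's identity. If $P_\theta\ge b\,2^{-D}$ everywhere and some cubic monomial has coefficient $q$ in the multilinear expansion of $\psi$, then

$$\|\psi-\Pi\psi\|^2\ge b\,q^2.\tag{3.5}$$

### 3.4 Structure of Monotone Estimators

Put $B=\mathcal N_c(x)\setminus\{x\}$ and $u=Q(B)/Q(x)$. The argument of $g_c$ is $1/(1+u)$ or $1/u$, and both decrease in $u$. Collecting components with the same nonempty $B$ gives

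$$m_Q(x)=\text{const}(x)-\sum_B\Gamma_{x,B}\big(Q(B)/Q(x)\big).$$

For a monotone estimator, $\gamma_{x,B}=\Gamma'_{x,B}$ is smooth and nonnegative on $(0,\infty)$, and it vanishes unless $B\subseteq\mathcal N(x)$. With $P=Q/Q(\mathcal X)$, differentiation gives

$$P(x)\psi_f(x)=\sum_{y\ne x}F(x,y)\big(f(x)-f(y)\big),\qquad F(x,y)=P(y)\sum_{B\ni y}\gamma_{x,B}\left(\frac{Q(B)}{Q(x)}\right)\ge0.\tag{3.6}$$

We call $F(x,y)$ the *flow* on the ordered pair $(x,y)$.

**Lemma 3.1.** *For a monotone unbiased estimator, $F(x,y)=F(y,x)$. If $|B|\ge2$, then $\gamma_{x,B}(u)=(w+w'u)/(1+u)$ for some $w,w'\ge0$. In particular, for such $B$, changing $u$ by a factor in $[1/\kappa,\kappa]$ changes $\gamma_{x,B}(u)$ by a factor in $[1/\kappa,\kappa]$.*

*Proof:* The symmetry argument is that of Dawid et al. [2012]. Unbiasedness says that $\sum_xQ(x)\,\partial m_Q(x)/\partial Q(y)=0$. Thus $m_Q$ is the gradient of $\sum_xQ(x)m_Q(x)$, and its Jacobian is symmetric. Writing $a=Q(x)$ and $b=Q(y)$, this reads

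$$\sum_E\frac1a\gamma_{x,E\cup\{y\}}\left(\frac{b+Q(E)}a\right)=\sum_E\frac1b\gamma_{y,E\cup\{x\}}\left(\frac{a+Q(E)}b\right),\tag{3.7}$$

where $E$ ranges over subsets of $\mathcal X\setminus\{x,y\}$. This is the symmetry of $F$.

We isolate one nonempty $E$ by the device used in the Darmois–Skitovich theorem. For each $E'\ne E$, there is a direction in the values of $Q$ outside $\{x,y\}$ that fixes $Q(E')$ and changes $Q(E)$. Differentiate (3.7) once in each of these $q$ directions. Only the terms for $E$ survive. Setting $Q(E)=1-a-b$ gives

$$a^{-q-1}\gamma^{(q)}_{x,E\cup\{y\}}(1/a-1)=b^{-q-1}\gamma^{(q)}_{y,E\cup\{x\}}(1/b-1)\qquad\text{whenever }a+b<1.$$

Any two values of $a$ admit a common small $b$, so the left side is constant on $(0,1)$. Hence each $\gamma_{x,B}$ with $|B|\ge2$ is a multiple of $1/(1+u)$ plus a polynomial.

Suppose that the largest degree of these polynomials is $d\ge1$, attained at $(x,B)$, and pick $y\in B$. All those of degree $d$ have positive leading coefficient, since $\gamma\ge0$. Set $Q=s$ outside $\{x,y\}$, divide (3.7) by $s^d$ and let $s\to\infty$. We get $Aa^{-d-1}=A'b^{-d-1}$ for all $a,b>0$, with constants $A>0$ and $A'$. This is impossible, so the polynomials are constant.

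This gives the stated form, and the limits $u\to0$ and $u\to\infty$ give $w,w'\ge0$. Rescaling $u$ moves the numerator and denominator in the same direction, each by a factor of at most $\kappa$. $\square$

## 4 Applications

### 4.1 Maximum Likelihood and Composite Likelihood

Let $L_T(x)=\log P_\theta(x_T\mid x_{-T})$, with $L_\emptyset=0$. By a *composite likelihood* we mean $m=\sum_Tw_TL_T$ with fixed real weights. Its transfer functions are multiples of $\log R$, and

$$\psi_f=\sum_Tw_T(f-\mathbb E_Tf).$$

It is always unbiased, and it is monotone when the weights are nonnegative. Its cost is the number of sets contained in some block $T$ with $w_T\ne0$. Maximum likelihood uses one block and has cost $2^D$.

### 4.2 Pseudolikelihood and Ratio Matching

These estimators pair $x$ with each of its single flips, using $\log R$ and $-(1-R)^2$ respectively. Both are monotone and unbiased, with cost $D+1$. Write $\ell=h+Wx$. Up to constant factors, which do not affect (3.4),

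$$\psi_f^{PL}=\sum_i(f-\mathbb E_{\{i\}}f),\qquad\psi_f^{RM}=\sum_i\operatorname{sech}^2(\ell_i)\,(f-\mathbb E_{\{i\}}f).\tag{4.8}$$

Generalized score matching is also monotone and unbiased. Contrastive criteria with fixed neighborhoods are monotone, so our lower bound covers them whenever they are unbiased.

### 4.3 Inclusion–Exclusion Likelihood

We define the *inclusion–exclusion likelihood of order $r$* by

$$m^{(r)}=\sum_{|S|\le r}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}L_T.\tag{4.9}$$

Order $1$ is pseudolikelihood and order $D$ is maximum likelihood. Order $2$ is $\sum_{i<j}L_{\{i,j\}}-(D-2)\sum_iL_{\{i\}}$.

If $S$ splits into nonempty parts $S_1,S_2$ with no edge between them, then $L_T=L_{T\cap S_1}+L_{T\cap S_2}$ for $T\subseteq S$, and the inner sum vanishes. In a graph of maximum degree $\Delta\ge1$, each site lies in at most $(e\Delta)^{n-1}$ connected sets of size $n$. The cost is therefore at most $\min\{(D+1)^r,\ D(2e\Delta)^r\}$.

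Let $\hat f_S$ be the Möbius coefficients defined by $\mathbb E_Tf=\sum_{S\subseteq T}\hat f_S$. They sum to $\mathbb Ef$, so

$$\psi_f=f-\sum_{|S|\le r}\hat f_S=f-\mathbb Ef+e_f,\qquad e_f=\sum_{|S|>r}\hat f_S.\tag{4.10}$$

## 5 Relative Efficiency Results

### 5.1 A Lower Bound for Monotone Estimators

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. For every $\beta>0$ there is an $\alpha>0$ such that, on any $\alpha$-expander, every monotone unbiased generalized estimator of cost $M\le e^{\alpha D}$ satisfies*

$$\varepsilon_\beta\ \ge\ c_0\min(\beta,1)^6\,e^{\beta/5}.$$

*Proof:* We use random fields to make comparisons with distant configurations useless. We then hide a small star whose center the remaining comparisons rarely flip together with a leaf.

**Step 1: the instances.** Fix an integer $n\ge1$ and numbers $\lambda\in(0,1]$ and $\delta\in(0,1)$, to be chosen from $\beta$ later. Put

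$$t=\tanh\lambda,\qquad\kappa=e^{4n\lambda},\qquad\rho=\frac{\delta}{n2^{n+2}\kappa^4}.$$

Choose $\alpha\le\frac\rho2\log\cosh\lambda$ so small that $\kappa^{3/2}(\cosh\lambda)^{-\rho/(2\alpha)}\le\delta^2/4$. Then $\alpha\le\rho$ and $\Delta\ge1/(3\alpha)\ge n$.

For $\sigma\in\{-1,1\}^D$, let $P_\sigma\propto Q_\sigma=\exp(\lambda\sigma^Tx)$. A *star* consists of a center $v$, a set $\Lambda$ of $n$ neighbors of $v$, and signs $\tau\in\{-1,1\}^\Lambda$. It defines $\theta\in\Theta_{(n+1)\lambda}$ through

$$Q_\theta(x)=\exp\Big(\lambda\sum_{i\notin\Lambda}\sigma_ix_i+\lambda\sum_{j\in\Lambda}\tau_jx_vx_j\Big).$$

We have $|\log Q_\theta-\log Q_\sigma|\le2n\lambda$. So each probability, and each ratio $Q(B)/Q(x)$, is within a factor $\kappa$ of its value under $\sigma$.

Let $\psi=\psi_{x_v}$, computed at $\theta$. By (3.6),

$$P_\theta(x)\psi(x)=2x_v\sum_{y:\,y_v\ne x_v}F(x,y).$$

Flows are nonnegative, so the total flow on ordered pairs that flip $v$ is $F_{\rm all}=\|\psi\|_1/2$. By symmetry, for any $\mathcal B\subseteq\mathcal X$, those among these pairs that have an endpoint in $\mathcal B$ carry flow at most

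$$\mathbb E\big[|\psi|1_{\mathcal B}\big]\le\|\psi\|\sqrt{P_\theta(\mathcal B)}.\tag{5.11}$$

A pair that flips $v$ is *bad* if it also flips a site of $\Lambda$, and *good* otherwise. Steps 2 and 3 find $\sigma$ and a star for which the flow on bad pairs satisfies

$$F_{\rm bad}\le\delta\|\psi\|.\tag{5.12}$$

**Step 2: long pairs.** Call $(x,y)$ *long* if the Hamming distance $d(x,y)$ exceeds $\rho D$, and *short* otherwise. Let $\mathcal B_\sigma$ be the set of $x$ that have some $y\in\mathcal N(x)$ with $(x,y)$ long and $P_\sigma(y)\ge P_\sigma(x)/\kappa$.

For uniform $\sigma$, a coordinatewise calculation gives

$$\mathbb E_\sigma\sqrt{P_\sigma(x)P_\sigma(y)}=2^{-D}(\cosh\lambda)^{-d(x,y)}.$$

For $x\in\mathcal B_\sigma$ and its witness $y$, we have $P_\sigma(x)\le\sqrt{\kappa P_\sigma(x)P_\sigma(y)}$. Hence

$$\mathbb E_\sigma P_\sigma(\mathcal B_\sigma)\le\sqrt\kappa\,M(\cosh\lambda)^{-\rho D}\le\sqrt\kappa\,(\cosh\lambda)^{-\rho D/2}\le\frac{\delta^2}{4\kappa}.$$

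Fix $\sigma$ with $P_\sigma(\mathcal B_\sigma)\le\delta^2/(4\kappa)$. Then $P_\theta(\mathcal B_\sigma)\le\delta^2/4$ for every star.

If a long pair carries positive flow, symmetry shows that each endpoint lies in the neighborhood of the other. The endpoint that is less probable under $P_\theta$ therefore lies in $\mathcal B_\sigma$. By (5.11), for every star, the long pairs that flip $v$ carry flow at most $\delta\|\psi\|/2$.

**Step 3: short pairs.** Choose $v$, then $\Lambda$, then $\tau$ uniformly at random. Fix a short pair $(x,y)$ and let $S$ be the set of sites it flips. If $v\in S$, then

$$\frac{Q_\theta(y)}{Q_\theta(x)}=\frac{Q_\sigma(y)}{Q_\sigma(x)}e^{2\lambda Y},\qquad Y=\sum_{j\in\Lambda\cap S}\sigma_jx_j-\sum_{j\in\Lambda\setminus S}\tau_jx_vx_j.$$

Let $Y_0$ be a sum of $n$ independent fair signs. Every possible value of $Y$ has probability at least $2^{-n}$ under the law of $Y_0$. If $\Lambda\cap S=\emptyset$, then $Y$ has exactly the law of $Y_0$. Define a reference flow, which does not depend on the star, by

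$$F_0(x,y)=P_\sigma(y)\Bigg[\mathbb E\,\gamma_{x,\{y\}}\left(\frac{Q_\sigma(y)}{Q_\sigma(x)}e^{2\lambda Y_0}\right)+\sum_{B\ni y,\,|B|\ge2}\gamma_{x,B}\left(\frac{Q_\sigma(B)}{Q_\sigma(x)}\right)\Bigg].$$

We compare the first term using the facts about $Y$, and the others using Lemma 3.1. For $v\in S$, this gives

$$\mathbb E_\tau F(x,y)\le2^n\kappa^2F_0(x,y)\ \text{ always},\qquad\mathbb E_\tau F(x,y)\ge\kappa^{-2}F_0(x,y)\ \text{ if }\Lambda\cap S=\emptyset.$$

By (2.2), given $v\in S$, the probability that $\Lambda$ meets $S$ is at most $n(\alpha+\rho)\le2n\rho\le1/2$. Summing over short pairs, the expected flow on short bad pairs is at most

$$\frac{2n\rho\cdot2^n\kappa^2}{\kappa^{-2}/2}\ \mathbb EF_{\rm all}=\delta\,\mathbb EF_{\rm all}.$$

So for some star, the short bad pairs carry flow at most $\delta F_{\rm all}\le\delta\|\psi\|/2$. This proves (5.12). If $\psi=0$ for this star, then $\varepsilon(\theta)=\infty$, so we assume $\psi\ne0$.

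**Step 4: a bound on the projection.** We use the following hypercontractive inequality [O'Donnell, 2014, Theorem 10.21]. A polynomial $q$ of degree at most two in independent bits, each taking both values with probability at least $1/9$, satisfies $\mathbb Eq^4\le9^4(\mathbb Eq^2)^2$.

Since $\lambda\le1$, this applies conditionally on $x_v$. Both values of $x_v$ also have probability at least $1/9$, so $\|q\|_4^4\le9^5\|q\|^4$ for $q\in\mathcal F$. Hölder's inequality gives $\|\Pi\psi\|^2\le\|\psi\|_{4/3}\|\Pi\psi\|_4$ and $\|\psi\|_{4/3}^2\le\|\psi\|_1\|\psi\|$. Therefore

$$\|\Pi\psi\|^2\le243\,\|\psi\|_1\|\psi\|.\tag{5.13}$$

**Step 5: the sixth power.** Take $n=4$, $\lambda=\min(\beta,1)/5$ and $\delta=t^3/12000$. If $\|\Pi\psi\|^2<\|\psi\|^2/2$, then $\varepsilon(\theta)\ge1$. Otherwise (5.13) gives $\|\psi\|_1\ge\|\psi\|/486$, and we construct a test function orthogonal to $\mathcal F$.

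Let $\mu=\mathbb Ex_v=\sigma_vt$ and

$$p(u)=\frac{3u-u^3}2+\frac{3\mu}8(1-u^2)^2.$$

For $s=\pm1$, we have $p(s)=s$, $p'(s)=0$ and $p''(s)=3(\mu-s)$. Let $\chi$ be the symmetric multilinear polynomial in four variables with $\chi(u,u,u,u)=p(u/t)$. Put $\xi_j=\tau_jx_j$ for $j\in\Lambda$, and set

$$\varphi(x)=x_v-\chi(\xi).$$

Summing the absolute values of the coefficients and using $|\mu|=t$ gives $|\varphi|\le5/t^3$.

Given $x_v=s$, the $\xi_j$ are independent with mean $ts$. Expand $\varphi$ in the variables $\xi_j-ts$. The constant and linear terms vanish, and each pair has coefficient $-p''(s)/(12t^2)$. Thus, for $j\ne k$,

$$\mathbb E[\varphi\mid x_v]=\mathbb E[\varphi\xi_j\mid x_v]=0,\qquad\mathbb E[\varphi\xi_j\xi_k\mid x_v]=\frac{(1-t^2)^2}{4t^2}(x_v-\mu).$$

The last expression has mean zero. The sites outside the star are independent of it, so $\varphi$ is orthogonal to every polynomial of degree at most two.

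By (3.6) and symmetry,

$$\mathbb E[\psi\varphi]=\tfrac12\sum_{x\ne y}F(x,y)(x_v-y_v)\big(\varphi(x)-\varphi(y)\big).$$

A good pair contributes exactly $2F(x,y)$, and a bad pair contributes at least $-10F(x,y)/t^3$. Hence

$$\mathbb E[\psi\varphi]\ge\|\psi\|_1-\frac{12}{t^3}F_{\rm bad}\ge\Big(\frac1{486}-\frac1{1000}\Big)\|\psi\|\ge\frac{\|\psi\|}{1000}.$$

It follows that $\|\psi-\Pi\psi\|\ge t^3\|\psi\|/5000$. In both cases, (3.4) gives $\varepsilon_\beta\ge t^6/5000^2$.

**Step 6: exponential growth.** For $\beta\ge2$, take instead $\lambda=1$, $n=\lfloor\beta\rfloor-1$ and $\delta=(\cosh1)^{-n/2}$. Let $A=\sum_{j\in\Lambda}\tau_jx_vx_j$. Then $P_\theta(A\le0)\le\mathbb Ee^{-A}=\delta^2$.

A good pair negates $A$, so it has an endpoint in $\{A\le0\}$. By (5.11) and (5.12), $\|\psi\|_1=2F_{\rm all}\le4\delta\|\psi\|$. Now (5.13) gives

$$1+\varepsilon_\beta\ge(\cosh1)^{n/2}/972.$$

Since $\frac12\log\cosh1>\frac15$, this proves the theorem for $\beta$ above an absolute constant. Step 5 proves it for the remaining $\beta$. $\square$

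On the hard instances, negative weights remove the excess entirely. For a monomial $f$ of degree at most two, $\mathbb E_Tf$ depends on $T$ only through its intersection with the star and the sites of $f$. So $e_f=0$ in (4.10) once $r\ge n+3$. For any prescribed factor, then, there are $\beta$ and $r$ such that each monotone unbiased estimator of subexponential cost loses that factor, for large $D$, at a parameter where order $r$ has $\Sigma=\mathcal I^{-1}$.

### 5.2 Pseudolikelihood and Ratio Matching

Fix $\beta_1<1$. Below, $K$ denotes a constant that depends only on $\beta_1$ and may change from line to line.

For a function $\phi$, let $\nabla\phi(x)$ be the vector of its changes under the $D$ single flips. For $u:\mathcal X\to\mathbb R^D$, let $\operatorname{Lip}(u)=\max_x\|\nabla u(x)\|_{\rm op}$. We bound this norm by the largest absolute row or column sum. Put $z=x-\mathbb Ex$, and write each $f\in\mathcal F$ as

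$$f=\text{const}+a^Tz+z^TVz,\qquad|f|_\theta^2=|a|^2+\|V\|_F^2,$$

with $V$ symmetric and of zero diagonal. Finally, let $\mathcal E(\phi)=\sum_i\mathbb E\operatorname{Var}(\phi\mid x_{-i})$.

Variance bounds like part (d) of the next lemma appear in Diakonikolas et al. [2021]. We include a short proof.

**Lemma 5.2.** *For $\theta\in\Theta_{\beta_1}$, the following hold.*

*(a) $\operatorname{sd}(a^Tu)\le K|a|\operatorname{Lip}(u)$.*

*(b) If $\mathbb Eu=\mathbb Eu'=0$, then $\operatorname{sd}(u^TVu')\le K\|V\|_F\operatorname{Lip}(u)\operatorname{Lip}(u')$.*

*(c) Suppose that $\phi_Y$ depends only on $x_Y$ and $|\phi_Y|\le b_Y\|V_Y\|_F$, where $V_Y$ is the principal submatrix on $Y$. Then $\operatorname{sd}(\sum_Y\phi_Y)\le Kb\|V\|_F$, where $b=\max_i\sum_{Y\ni i}|Y|b_Y$.*

*(d) For $f\in\mathcal F$, we have $|f|_\theta/K\le\operatorname{sd}(f)\le K|f|_\theta$ and $\mathcal E(f)\ge|f|_\theta^2/K$.*

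*Proof:* Let $c_{ij}$ be the largest change, in total variation, of the conditional law of $x_i$ when $x_j$ is flipped. Wu [2006, Theorem 2.1] shows that $(1-\varrho)\operatorname{Var}\phi\le\mathcal E(\phi)$ when $(c_{ij})$ has spectral radius $\varrho<1$. Here $c_{ij}\le|W_{ij}|$, so $\operatorname{Var}\phi\le K\,\mathbb E|\nabla\phi|^2$. This gives (a).

For (b), the discrete product rule gives

$$|\nabla(u^TVu')|\le\operatorname{Lip}(u)|Vu'|+\operatorname{Lip}(u')|Vu|+\operatorname{Lip}(u)\operatorname{Lip}(u')\|V\|_F.$$

We bound $\mathbb E|Vu|^2$ and $\mathbb E|Vu'|^2$ by applying (a) to the rows of $V$.

For (c), Cauchy–Schwarz bounds the squared gradient by $4b\sum_Y|Y|b_Y\|V_Y\|_F^2\le4b^2\|V\|_F^2$.

The upper bound in (d) follows from (a) and (b). Next, $\psi_f^{PL}=(x-\tanh\ell)^T(a+2Vz)$, where $x-\tanh\ell$ has mean zero and $\operatorname{Lip}\le4$. Using $\operatorname{sech}^2\ell_i\ge1/3$, we obtain

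$$\tfrac13\big(|a|^2+4\,\mathbb E|Vz|^2\big)\le\mathcal E(f)=\operatorname{Cov}(f,\psi_f^{PL})\le K\operatorname{sd}(f)\,|f|_\theta.$$

The case $V=0$ gives $\operatorname{sd}(a^Tz)\ge|a|/K$, and hence $\mathbb E|Vz|^2\ge\|V\|_F^2/K$. Substituting this back proves both lower bounds. $\square$

**Theorem 5.3.** *On the complete graph with $D\ge3$, for $0<\beta\le\beta_1$,*

$$\varepsilon_\beta^{PL}\le K\beta^6\qquad\text{and}\qquad\beta^4/K\le\varepsilon_\beta^{RM}\le K\beta^4.$$

*Proof:* For both estimators, (4.8) gives $\operatorname{Cov}(f,\psi_f)\ge\mathcal E(f)/3$. By Lemma 5.2(d), $\|\Pi\psi_f\|\ge|f|_\theta/K$. We can also write $\psi_f=(x-\ell+u)^T(a+2Vz)$, where

$$u_i^{PL}=\ell_i-\tanh\ell_i,\qquad u_i^{RM}=\ell_i-\operatorname{sech}^2\ell_i\tanh\ell_i-x_i\tanh^2\ell_i.$$

We have $|\ell_i|\le\beta$, and flipping $x_k$ changes $\ell_i$ by $2|W_{ik}|$. Hence $\operatorname{Lip}(u^{PL})\le2\beta^3$ and $\operatorname{Lip}(u^{RM})\le K\beta^2$.

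The function $\psi_f-(u-\mathbb Eu)^T(a+2Vz)$ has degree at most two, so it lies in $\mathcal F$. Lemma 5.2 then gives $\|\psi_f-\Pi\psi_f\|\le K\operatorname{Lip}(u)|f|_\theta$, and (3.4) gives both upper bounds.

For the lower bound, let $W_{13}=W_{23}=\beta/2$, set all other parameters to zero and take $f=x_3$. The coefficient of $x_1x_2x_3$ in $\psi_f^{RM}$ is $-\frac12\tanh^2\beta$. Also $\|\psi_f^{RM}\|\le1$ and $P_\theta\ge e^{-2\beta}2^{-D}$. Now apply (3.5) and (3.4). $\square$

By Theorems 5.1 and 5.3, for $\beta\le\beta_1$ and large $D$, pseudolikelihood has minimax excess variance up to a constant factor among all monotone unbiased estimators of cost at most $e^{\alpha D}$. Ratio matching misses the optimum by a factor of order $\beta^{-2}$.

### 5.3 Negative Weights

We now take $\beta_1=1/2$, so that $K$ is absolute.

**Theorem 5.4.** *There are absolute constants $K$ and $0<\beta_0<1/K$ such that the following holds for every graph, every $r\ge2$ and every $\beta<\beta_0$. The maximizer over $\Theta_{\beta_0}$ of the inclusion–exclusion likelihood of order $r$ is consistent and asymptotically normal at each $\theta\in\Theta_\beta$, and*

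$$\varepsilon_\beta\le(K\beta)^{2r-2}.$$

*Proof:* We show that the remainder $e_f$ in (4.10) is small relative to $f$. We decrease $\beta_0$ as needed, which does not affect the constants $K$. Steps 1 and 2 hold for all $\beta\le\beta_0$.

**Step 1: local expansions.** We claim that there are numbers $k_U\ge0$ with

$$\sum_{U\ni i,\,|U|=n}k_U\le K(K\beta)^{n-1}\qquad\text{for all }i,n,\tag{5.14}$$

and expansions, valid for all $T$ and all $i\ne j$,

$$\mathbb E_Tz_i=\sum_{U\ni i}\sum_{S\subseteq U\cap T}A_{i,U,S}(x_U),\qquad\operatorname{Cov}(x_i,x_j\mid x_{-T})=\sum_{U\ni i,j}\sum_{S\subseteq U\cap T}B_{ij,U,S}(x_U),\tag{5.15}$$

in which $\sum_S\|A_{i,U,S}\|_\infty$ and $\sum_S\|B_{ij,U,S}\|_\infty$ are at most $k_U$.

We use the Kotecký–Preiss cluster expansion in the form given by Ueltschi [2004, Theorem 1]. Let $\Xi$ be the sum of $\prod w(U)$ over families of pairwise disjoint sets, for complex weights $w$. Suppose that $\sum_{U':\,U'\cap U\ne\emptyset}|w(U')|e^{|U'|}\le|U|$ for every $U$. Then

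$$\log\Xi=\sum_{p\ge1}\sum_{U_1,\dots,U_p}\phi(U_1,\dots,U_p)\prod_{k=1}^pw(U_k),$$

and, for every $U_1$,

$$\sum_{p\ge1}p\sum_{U_2,\dots,U_p}|\phi(U_1,\dots,U_p)|\prod_{k=2}^p|w(U_k)|\le e^{|U_1|}.\tag{5.16}$$

The coefficients $\phi$ are symmetric, do not depend on $w$, and vanish unless the intersection graph of the sets is connected.

Fix $T$ and $x$. Let $\nu_i(y_i)\propto e^{h_iy_i}$ for $i\in T$, and let $\nu_i$ be the point mass at $x_i$ otherwise. The conditional means and covariances are derivatives at $\zeta=0$ of $\log Z(\zeta)$, where

$$Z(\zeta)=\int e^{\zeta^Ty+y^TWy/2}\prod_id\nu_i(y_i).$$

For complex $|\zeta_i|\le1/4$, the number $Z_i=\int e^{\zeta_iy_i}d\nu_i$ lies within $0.3$ of $1$. The complex measure $e^{\zeta_iy_i}\nu_i/Z_i$ has mass $1$ and total variation at most $2$.

Write each edge factor as $1+(e^{W_{ij}y_iy_j}-1)$, expand, and group the chosen edges into connected components. This gives $Z=\Xi\prod_iZ_i$, with weights $w(U)$, $|U|\ge2$, that depend only on $\zeta_U$, $T\cap U$ and $x_U$. Each connected graph contains a spanning tree. Using $e^s-1\le se^s$ on the tree edges, summing freely over the other edges, and noting that $e^{\beta|U|/2}\le2^{|U|}$, we get

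$$|w(U)|\le\bar w(U):=4^{|U|}\sum_{\text{trees on }U}\ \prod_{ij\in\text{tree}}|W_{ij}|.$$

Cayley's formula and the bound on the rows of $W$ give

$$\sum_{U\ni i,\,|U|=n}\bar w(U)\le4^n\frac{n^{n-2}}{(n-1)!}\beta^{n-1}\le(4e)^n\beta^{n-1}.$$

With $R=1/(2000\beta)\ge1$, it follows that $\sum_{U\ni i}\bar w(U)R^{|U|-1}e^{|U|}\le1$. The cited theorem therefore applies both to $w$ and to the larger weights $\bar w(U)R^{|U|-1}$.

Let $\Phi_U$ collect the terms of $\log\Xi$ whose sets have union $U$, and let $\bar\Phi_U$ be the same sum with $|\phi|$ and $\bar w$. Put $\Phi_{\{i\}}=\log Z_i$ and $\bar\Phi_{\{i\}}=1$. Each contributing tuple has $\sum_k(|U_k|-1)\ge|U|-1$. So (5.16), applied to the larger weights and summed over $U_1\ni i$, gives

$$\sum_{U\ni i,\,|U|=n}\bar\Phi_U\le R^{-(n-1)}.$$

Cauchy's estimates bound the first and mixed second derivatives of $\Phi_U$ at zero by $16\bar\Phi_U$. Möbius inversion in $T\cap U$ costs a further factor $3^{|U|}$. Absorbing $-\mathbb Ex_i$ into the term $U=\{i\}$ proves the claim, with $k_U=17\cdot3^{|U|}\bar\Phi_U$.

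**Step 2: the remainder.** Let $\hat z_S$ and $\hat C_S$ be the Möbius coefficients of the conditional mean of $z$ and of the conditional covariance matrix. Put $u_j=\sum_{|S|=j}\hat z_S$. Since $\mathbb E\,\mathbb E_Tz=0$ for all $T$, each $u_j$ has mean zero. From

$$\mathbb E_Tf=\text{const}+a^T\mathbb E_Tz+(\mathbb E_Tz)^TV\,\mathbb E_Tz+\langle V,\operatorname{Cov}(x\mid x_{-T})\rangle$$

we obtain

$$e_f=\sum_{j>r}a^Tu_j+\sum_{j+l>r}u_j^TVu_l+\sum_{|S|>r}\langle V,\hat C_S\rangle-\sum_{|S\cup S'|\le r<|S|+|S'|}\hat z_S^TV\hat z_{S'}.\tag{5.17}$$

By (5.15), entry $(k,i)$ of $\nabla u_j$ is at most $2\sum_{U\ni i,k;\,|U|\ge j}k_U$ in absolute value. So (5.14) gives $\operatorname{Lip}(u_j)\le K(K\beta)^{\max(j-1,0)}$. Lemma 5.2(a,b) now controls the first two sums.

The last two sums have the form required by Lemma 5.2(c).

- In the third sum, each $U$ with $|U|>r$ contributes $|U|k_U$ to $b_U$.
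- In the fourth, $S$ and $S'$ intersect. Each intersecting pair $U,U'$ with $|U|+|U'|>r$ contributes $|Y|k_Uk_{U'}$ to $b_Y$, where $Y=U\cup U'$.

The sum of $k_Uk_{U'}$ over intersecting pairs of sizes $n,n'$ whose union contains a given site is at most $(n+n')K(K\beta)^{n+n'-2}$. Hence $b\le K\sum_{n>r}n^4(K\beta)^{n-2}$. Adding the four bounds and using $r\ge2$ gives

$$\operatorname{sd}(e_f)\le(K\beta)^{r-1}|f|_\theta.\tag{5.18}$$

By (4.10), $e_f$ has mean zero, $\|\psi_f-\Pi\psi_f\|\le\operatorname{sd}(e_f)$ and $\|\Pi\psi_f\|\ge\operatorname{sd}(f)-\operatorname{sd}(e_f)$. Lemma 5.2(d) and (3.4) show that $H$ is nonsingular and give the stated bound on $\varepsilon_\beta$.

**Step 3: consistency.** Negative weights need not give a proper scoring rule, so consistency requires an argument. Let $\theta_1$ be the true parameter and let $\theta_0\ne\theta_1$ lie in $\Theta_{\beta_0}$. Let $\theta_s$ be the segment between them, and put $f=\log Q_{\theta_1}-\log Q_{\theta_0}$. Then $\|V\|_{\rm op}\le\beta_0$. Write $f^*=\max_s|f|_{\theta_s}$.

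Since $\frac d{ds}\mathbb E_{\theta_s}u=\operatorname{Cov}_{\theta_s}(u,f)$, Lemma 5.2 gives

$$|\mathbb E_{\theta_s}u-\mathbb E_{\theta_{s'}}u|\le Kf^*\operatorname{Lip}(u).\tag{5.19}$$

Between $\theta_s$ and $\theta_{s'}$, the vector $a$ changes by $2V$ times the change in $\mathbb Ex$, which has norm at most $K\beta_0f^*$. For small $\beta_0$, we therefore have $|f|_{\theta_s}\ge f^*/2$ and $\operatorname{sd}_{\theta_s}(f)\ge f^*/K$ for all $s$.

Compute $\psi_f$ and $e_f$ at $\theta_0$, and apply Lemma 5.2 to (5.17) under $\theta_s$. Only the second sum needs centering. By (5.19) and part (a), recentering adds at most $K\beta_0f^*\operatorname{Lip}(u_j)\operatorname{Lip}(u_l)$ to the bound for each term. Thus, for small $\beta_0$,

$$\operatorname{sd}_{\theta_s}(e_f)\le(K\beta_0)^{r-1}f^*<\operatorname{sd}_{\theta_s}(f).$$

Since $\mathbb E_{\theta_0}\psi_f=0$, it follows that

$$\mathbb E_{\theta_1}\psi_f=\int_0^1\operatorname{Cov}_{\theta_s}(f+e_f,f)\,ds>0.$$

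The expected criterion therefore increases as $\theta_0$ moves toward $\theta_1$. So $\theta_1$ is its unique maximizer on the compact convex set $\Theta_{\beta_0}$. The criterion is smooth, $\mathcal X$ is finite, $\theta_1$ is interior and $H$ is nonsingular. Consistency and asymptotic normality follow from van der Vaart [2000, Theorems 5.7 and 5.23]. $\square$

For fixed $\beta<\beta_0$, excess $\varepsilon$ thus costs $D^{O(\log(1/\varepsilon))}$ on any graph. For fixed maximum degree it costs $D\,\varepsilon^{-O(1)}$, even on the expanders where monotone estimators need exponential cost. On the complete graph, the exponent of $D$ must grow.

**Theorem 5.5.** *Let $r\ge1$, $D\ge3r+1$ and $0<\beta\le1/2$. On the complete graph, every composite likelihood with real weights and cost $M<\binom D{r+1}\big/\binom{r+2}2$ satisfies*

$$\varepsilon_\beta\ge(\beta/16)^{2r+4}.$$

*Proof:* Consider a tree with center $v$ and three legs of $r$ sites each. It has $\binom{r+2}2$ connected subsets of size $r+1$ that contain $v$. Embed it uniformly at random among the $D$ sites. Each of these subsets lies inside some block with probability at most $M/\binom D{r+1}$. We can therefore fix an embedding for which none does.

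Give the tree edges coupling $\beta/3$, set all other parameters to zero, and put $t=\tanh(\beta/3)\ge\beta/4$. For a block $T\ni v$, let $k_i$ be the position of the first site on leg $i$ that is outside $T$. By the choice of embedding, $k_i\le r$ and $k_1+k_2+k_3\le r+2$. Summing out the intervening sites gives

$$\mathbb E_Tx_v=\phi_k:=\tanh\Big(\sum_{i=1}^3b_ix_{(i,k_i)}\Big),\qquad b_i=\operatorname{artanh}(t^{k_i}).$$

The coefficient of $x_{(1,k_1)}x_{(2,k_2)}x_{(3,k_3)}$ in $\phi_k$ is $b_1b_2b_3$ times an average of $\tanh'''$ over points of $[-\frac12,\frac12]$. On this interval $\tanh'''\le-\frac12$, so the coefficient has magnitude at least $t^{r+2}/2$.

Collecting blocks with the same $k$ gives $\psi=\psi_{x_v}=\sum_k\omega_k(x_v-\phi_k)$, with at most $r^3$ terms. Put $\omega=\max_k|\omega_k|$. If $\omega=0$, then $H$ is singular. Otherwise, different $k$ give different cubic monomials, so these cannot cancel. Since $P_\theta\ge e^{-r}2^{-D}$ and $\|\psi\|\le2r^3\omega$, equations (3.4) and (3.5) give

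$$\varepsilon(\theta)\ge\frac{e^{-r}t^{2r+4}}{16r^6}\ge(\beta/16)^{2r+4}.\qquad\square$$

## 6 Conclusions and Future Work

We have determined, up to constants, the best worst-case excess variance available to monotone generalized estimators of subexponential cost at high temperature. For the complete graph, small $\beta$ and large $D$, the results are as follows.

| Estimator | Cost | Worst-case excess variance |
|---|---|---|
| Ratio matching | $D+1$ | $\Theta(\beta^4)$ |
| Pseudolikelihood | $D+1$ | $\Theta(\beta^6)$ |
| Any monotone unbiased estimator | at most $e^{\alpha D}$ | $\Omega(\beta^6)$ |
| Inclusion–exclusion of order $r$ | at most $(D+1)^r$ | at most $(K\beta)^{2r-2}$ |
| Any composite likelihood with real weights | $o(D^{r+1})$ | at least $(\beta/16)^{2r+4}$ |

Several questions remain. We have not optimized $c_0$ or $\alpha$, and the proof gives very small values. The lower bound concerns neighborhoods fixed in advance, so it does not cover those fitted to a pilot estimate. Theorem 5.4 needs small $\beta$, and it would be useful to reach every $\beta<1$. Finally, we do not know whether Theorem 5.5 extends to arbitrary neighborhoods and non-monotone transfer functions.
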